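# Off-Policy Evaluation for Confounded POMDPs without Latent Overlap: Minimax Exponents and the Critical Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider off-policy evaluation (OPE) in episodic confounded POMDPs when the data come from an expert who sees a continuous hidden state and may act on it deterministically. Latent overlap then fails, so importance weights and weight bridge functions need not exist. We show that value bridge functions still permit OPE when the reward proxy is severely ill-posed, and we determine the attainable accuracy. With Gaussian proxies, for example, the minimax error from $n$ trajectories is $n^{-1/4+o(1)}$ for every fixed horizon $T$, just as it is under latent overlap. The error deteriorates with $T$ according to an explicit law. Consistent estimation has a sharp threshold at $T\sim(\log\log n)^2/(4g)$, where $g$ is an explicit function of the coverage constants. The threshold persists for infinitely differentiable dynamics. It disappears when the dynamics are as smooth as the proxy and the observed states are covered, in which case the error is at most $T^2n^{-1/4+o(1)}$. One confidence interval, computed by linear programming without knowledge of the proxy laws or the behavior policy, attains all these bounds.

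## 1 Introduction

Batch data in reinforcement learning (RL) are confounded when the agent who produced them used information that was not recorded. A physician, for instance, may treat a patient exactly when an unrecorded severity score exceeds a threshold. The recorded actions then look random, although at each hidden state only one action is ever taken. This behavior is to be expected of an expert, since an agent who sees the full state has a deterministic optimal policy.

Proximal methods correct for confounding by means of two proxies of the hidden state. Their analyses typically require *latent overlap*: each relevant action has positive probability at each relevant hidden state. This excludes the expert just described. The finite-sample theory of Miao, Qi and Zhang (2022) suggests a way around the restriction. It allows continuous hidden states, uses only value bridges, and states its coverage condition for the propensity given the *observed* state. However, it assumes that the amplification of errors over time is bounded, and for severely ill-posed problems its rate is logarithmic in $n$. Two questions remain. Can observed coverage replace latent overlap? If so, how do errors actually grow with the horizon?

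We answer both questions, and our contribution has three parts.

First, we show that ill-posedness supplies the missing identification. A value function that has a bridge through a very smooth proxy is analytic in the hidden state. It is therefore determined by the region in which an action is taken. For symmetric stable proxy noise, identification holds for all behavior policies with observed coverage exactly when the index of stability is at least one.

Second, we determine the minimax error as $n$ and $T$ grow together, with matching upper and lower exponents (Theorem 6.3). For Gaussian proxies, the conclusions are as follows.

| Additional condition | Minimax error, $T$ fixed | Longest horizon allowing consistency |
|---|---|---|
| None | $n^{-1/4+o(1)}$ | $(1+o(1))(\log\log n)^2/(4g)$ |
| Latent overlap | $n^{-1/4+o(1)}$ | of order $\log n$ |
| Smooth dynamics and covered observed states | $n^{-1/4+o(1)}$ | at least $n^{1/8-o(1)}$ |

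Thus a deterministic expert costs nothing in the fixed-horizon exponent. The cost appears in the horizon: in general, consistency requires $\exp\exp\{(2+o(1))\sqrt{gT}\}$ trajectories.

Third, we give one confidence interval that is valid in all three cases and adapts its length to each of them.

## 2 Related Work

Proximal identification is due to Miao, Geng and Tchetgen Tchetgen (2018), and Tennenholtz et al. (2020) brought it to OPE. With finitely many hidden states, the usual rank conditions force latent overlap. Bennett and Kallus (2024), Shi et al. (2022) and Lu et al. (2023) treat more general spaces using weight bridges, which encode inverse latent propensities. In one-step problems, Kallus et al. (2021) avoid measures of ill-posedness when both kinds of bridges exist. Miao, Qi and Zhang (2022) and Meza and Singh (2025) give upper bounds for sequences of ill-posed equations, together with conditions that limit how errors compound. We use the framework of the former paper, without such a condition.

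Extrapolation has been used in place of overlap when the covariates are observed. Kalavasis et al. (2024) transfer polynomial regressions between distributions through anti-concentration. Cai et al. (2025) estimate average effects under deterministic assignment with polynomial outcome models. Demanet and Townsend (2019) and Trefethen (2020) quantify the stability of analytic continuation, including its loss of accuracy under repetition. Our extrapolation step follows these ideas. Here, however, the variable and the region from which we extrapolate are both hidden, and analyticity comes from the bridge assumption. Eckles et al. (2020) study the reverse situation, in which treatment depends on a noisy measurement and the noise creates latent overlap.

Wang et al. (2021) and Zanette (2021) show that errors in linear offline RL can grow exponentially with the horizon. Jajoo (2026) and Luo et al. (2026) give exponential lower bounds for POMDPs with history-dependent logging. Like Wang et al., we amplify a small terminal signal. Our construction changes polynomial degree at each step, which yields a doubly exponential barrier with an exact constant. The terminal signal is hidden by moment matching, as in Lepski et al. (1999). Polynomial rates for a supersmooth signal under supersmooth noise are familiar from deconvolution with known noise (Butucea and Comte, 2009).

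## 3 Preliminaries and Notations

The observed state $S_t$, the reward proxy $W_t$ and the action proxy $Z_t$ are Euclidean. The action set $\mathcal A$ is finite, with $|\mathcal A|\ge2$. The hidden state $U_t$ lies in the simplex
$$\mathcal U=\{u\in[0,\infty)^d:u_1+\dots+u_d\le1\},$$
which is $[0,1]$ when $d=1$. Given the past and $(S_t,U_t)=(s,u)$, step $t\le T$ proceeds as follows.

1. The action $A_t$ is drawn from a behavior policy $\tilde\pi^b_t(\cdot\mid s,u)$, which may be deterministic.
2. The proxies are drawn independently from Markov kernels, or *channels*, $W_t\sim K^W_t(\cdot\mid u)$ and $Z_t\sim K^Z_{t,A_t}(\cdot\mid u)$.
3. The triple $(R_t,S_{t+1},U_{t+1})$, with $|R_t|\le1$, is drawn from a kernel depending on $(s,u,A_t,W_t)$.

The kernels are defined for all $(s,u,a)$, including triples that the behavior policy never visits. Let $r_t(s,u,a)$ be the mean reward and $P_t$ the transition operator, both averaged over $W_t$. For a known target policy $\pi_t(a\mid s)$ and a time-$t$ function $h$, write $h^\pi=\sum_a\pi_t(a\mid s)h(\cdot,a)$. Define
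$$Q_{T+1}=0,\qquad Q_t=r_t+P_tQ^\pi_{t+1},\qquad \mathcal V(\pi)=\mathbb E\,Q_1^\pi(S_1,U_1).$$
We observe $n\ge2$ independent copies of $(S_t,W_t,Z_t,A_t,R_t)_{t\le T}$. The symbols $\mathbb E$, $\mathbb E^\pi$ and $\mathbb E_n$ denote behavior, target and empirical expectations.

*Notations.* Volumes $|D|$, densities and integrals on $\mathcal U$ refer to the uniform probability measure, and $\langle h,h'\rangle=\int_{\mathcal U}hh'$. For $j\in\mathbb N^d$, let $u^j=\prod_iu_i^{j_i}$ and $|j|=\sum_ij_i$. For a channel $K$, let $Kh(s,u)=\int h(x,s)K(dx\mid u)$.

The *variation norm* of $h:\mathbb R^l\to\mathbb R$ is
$$\|h\|_v=\inf\Big\{\|\varpi\|:\ h(x)=\int\mathbf 1\{x\le y\}\,\varpi(dy)\Big\}.$$
Here $\varpi$ is a signed measure on $(-\infty,\infty]^l$, $\|\varpi\|$ is its total variation, and inequalities are coordinatewise. This norm underlies the highly adaptive lasso (Benkeser and van der Laan, 2016). It satisfies $\|h\|_\infty\le\|h\|_v$, $\|1\|_v=1$ and $\|hh'\|_v\le\|h\|_v\|h'\|_v$.

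The letter $C$ denotes constants that may change between lines. They never depend on $n$, $T$, $t$ or a polynomial degree $k\ge1$.

## 4 Identification Results

**Assumption 1 (Observed coverage).** For all $t$ and $a$, $\Pr(A_t=a\mid S_t)\ge b>0$ almost surely. The conditional law of $U_t$ given $S_t$ has a density bounded above by $\kappa$.

**Assumption 2 (Bridges).** There are $B\ge1$ and functions $q^*_t(w,s,a)$ with $\|q_t^*(\cdot,\cdot,a)\|_v\le BT$ such that $K^W_tq_t^*=Q_t$ at every $(s,u,a)$.

Assumption 1 places no lower bound on the latent propensity or on the density of $U_t$. The identity in Assumption 2 is the definition of a $Q$-bridge in Miao, Qi and Zhang (2022). At unvisited triples it is a structural restriction that the data cannot check. Section 7 derives it from primitive conditions.

For a sequence $q=(q_1,\dots,q_T)$, with $q_{T+1}=0$, let
$$\rho_t(q)=q_t(W_t,S_t,A_t)-R_t-q^\pi_{t+1}(W_{t+1},S_{t+1}).$$
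The bridges $q^*$ solve
$$\mathbb E[\rho_t(q)\mid Z_t,S_t,A_t]=0,\qquad t=1,\dots,T.\tag{1}$$
Call a channel $K$ *complete* if $\nu\mapsto\int K(\cdot\mid u)\nu(du)$ is injective on finite signed measures on $\mathcal U$.

**Theorem 4.1 (Identification).** Let Assumptions 1 and 2 hold and let every $K^Z_{t,a}$ be complete. Suppose that $K^W_th(s,\cdot)$ is real analytic on a neighborhood of $\mathcal U$ whenever $\|h\|_v<\infty$. Then every solution of (1) with finite variation norms satisfies $\mathbb E\,q_1^\pi(W_1,S_1)=\mathcal V(\pi)$.

The next result shows that the reward proxy must be sufficiently ill-posed.

**Proposition 4.1.** Let $d=1$, $\mathcal A=\{0,1\}$, $b\le1/2$ and $\kappa\ge1$, and let the action proxy be complete. Suppose $W_t=U_t+\xi_t$, where $\xi_t$ is independent noise with characteristic function $e^{-|x|^\varsigma}$ and $0<\varsigma\le2$. The policy value is identified in the class defined by Assumptions 1 and 2 if and only if $\varsigma\ge1$.

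## 5 Estimation

We test (1) against orthant indicators, as in Domínguez and Lobato (2004). We then optimize the value over all sequences that pass the test, as Feng et al. (2020) do for MDPs. Let $m$ be the total dimension of $(Z_t,S_t,W_t,S_{t+1},W_{t+1})$, and set
$$N=(|\mathcal A|+2)BT,\qquad \varepsilon_n=5\sqrt{m\log(2nT|\mathcal A|)/n}.$$

**Algorithm 1.**

1. Let $\widehat{\mathcal Q}$ consist of all $q$ with $\max_{t,a}\|q_t(\cdot,\cdot,a)\|_v\le BT$ and
$$\max_{t,a}\sup_{z,s}\big|\mathbb E_n[\mathbf 1\{Z_t\le z,S_t\le s,A_t=a\}\rho_t(q)]\big|\le N\varepsilon_n.$$
2. Output the interval
$$\widehat I=\Big[\min_{q\in\widehat{\mathcal Q}}\mathbb E_nq_1^\pi(W_1,S_1)-N\varepsilon_n,\ \max_{q\in\widehat{\mathcal Q}}\mathbb E_nq_1^\pi(W_1,S_1)+N\varepsilon_n\Big],$$
or $[-T,T]$ if $\widehat{\mathcal Q}$ is empty. Let $\widehat{\mathcal V}(\pi)$ be its midpoint, clipped to $[-T,T]$.

The representing measures and the points $(z,s)$ can be restricted to the grids formed by the sample coordinates. For fixed dimensions, each endpoint is therefore a linear program of size polynomial in $n$ and $T$. The only model constant used is $B$.

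## 6 Theoretical Results

**1. Technical preliminaries.** We measure the ill-posedness of a channel by its action on monomials.

**Definition 6.1 (Order of a channel).** Fix $M\ge1$ and $\alpha>0$. Let $K$ have density $f(x\mid u)$ with respect to a $\sigma$-finite measure.

- $K$ is *$\alpha$-smoothing* if $f(x\mid u)=\sum_jf_j(x)u^j$ on $\mathcal U$ and, for some $\underline f$ with $0\le\underline f(x)\le f(x\mid u)$ for all $u$,
$$\Big(\int f_j^2/\underline f\Big)^{1/2}\le M^{|j|+1}(|j|!)^{-\alpha}\quad\text{for all }j.$$
- $K$ is *$\alpha$-invertible* if there are a weight $\psi:\mathcal U\to[1/M,M]$ and functions $\phi_j$ such that
$$K\phi_j(u)=\psi(u)u^j,\qquad\|\phi_j\|_v\le M^{|j|+1}(|j|!)^{\alpha}\quad\text{for all }j.$$

A channel with both properties has *order* $\alpha$.

**Lemma 6.1.** For sufficiently large $M$, the Gaussian channel $\mathcal N(u,\sigma^2I_d)$ has order $1/2$. Channels of every order $\alpha>0$ exist.

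Extrapolation is governed by the multivariate Remez inequality of Brudnyi and Ganzburg (1973). Put
$$G(\lambda)=\operatorname{arccosh}\frac{1+(1-\lambda)^{1/d}}{1-(1-\lambda)^{1/d}}.$$
For every real polynomial $p$ of degree at most $k$ and every measurable $D\subset\mathcal U$ with $|D|\ge\lambda>0$,
$$\sup_{\mathcal U}|p|\le\cosh(kG(\lambda))\sup_D|p|\le e^{kG(\lambda)}\sup_D|p|.\tag{2}$$

**2. Results.** Our condition on the proxies is non-parametric.

**Assumption 3 (Proxies).** For some $0<\alpha\le\beta$, each $K_t^W$ is $\alpha$-smoothing and each $K^Z_{t,a}$ is $\beta$-invertible.

Let $\mathcal E$ be the set of functions $\sum_jc_j(s)u^j$ with $\|c_j\|_v\le M^{|j|+1}(|j|!)^{-\alpha}$. Then $K^W_t$ maps the unit ball of $\|\cdot\|_v$ into $\mathcal E$ (Lemma B.1). The following condition is imposed only where stated.

**Assumption 4 (Smooth dynamics).** For all $t<T$, all $a$, and all $h$ with $\max_{a'}\|h(\cdot,\cdot,a')\|_v\le1$, the function $[P_t(K^W_{t+1}h)^\pi](\cdot,\cdot,a)$ belongs to $\mathcal E$. For all $t$, the target law of the observed state $S_t$ has a density with respect to its behavior law, with $L^2$ norm at most $C_S$.

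The first part is implied by Bellman closedness of the bridge class at all $(s,u,a)$, with any fixed operator norm, after enlarging $M$. Define
$$\gamma=\frac{\alpha}{\alpha+\beta},\qquad g=G(b/\kappa),\qquad\chi(y)=\exp(-e^{\sqrt y}).$$
The scale $\chi$ is chosen so that one step of extrapolation changes an error $\chi(y)$ into approximately $\chi(y-2g/\alpha)$.

**Theorem 6.1 (Upper bounds).** Let Assumptions 1–3 hold and let $\varepsilon_n\le1/20$. There is a constant $C$, depending only on $(d,|\mathcal A|,\alpha,\beta,M,B,b,\kappa)$, with the following property. Put
$$\omega_n=\varepsilon_n^\gamma\exp\Big\{\frac{C\log(1/\varepsilon_n)}{\log\log(1/\varepsilon_n)}\Big\}.$$
With probability at least $1-1/n$, $\mathcal V(\pi)\in\widehat I$ and the length $|\widehat I|$ satisfies these bounds.

(a) For every $c>2g/\alpha$ there is $y_0$, depending only on $c$ and the constants above, such that
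$$|\widehat I|\le CT\chi(y-cT)\quad\text{whenever }\omega_n\le\chi(y)\text{ and }y-cT\ge y_0.$$

(b) Under latent overlap, meaning $\tilde\pi_t^b(a\mid s,u)\ge b$ everywhere, $|\widehat I|\le C^T\omega_n$.

(c) Under Assumption 4, $|\widehat I|\le CC_ST^2\omega_n$.

For the remaining results, let $\mathcal A=\{0,1\}$, $b<1/2$ and $\kappa>1$. Fix *any* channels $K^W$ and $K^Z$ of orders $\alpha\le\beta$, used at every step. Define
$$\mathfrak R(n,T)=\inf_{\widehat{\mathcal V}}\ \sup\ \mathbb E|\widehat{\mathcal V}-\mathcal V(\pi)|,$$
where the supremum is over all models and policies with these channels that satisfy Assumptions 1 and 2. Estimators may use $\pi$ and both channels.

**Theorem 6.2 (Lower bounds).**

(a) For every $0<c<2g/\alpha$, there are $y_0$ and a sequence $y_n$ with $\chi(y_n)=n^{-\gamma/2+o(1)}$ such that, for all large $n$ and all $T$,
$$\mathfrak R(n,T)\ge\tfrac14\chi\big(\max\{y_n-c(T-1),\,y_0\}\big).$$
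The bound is witnessed by two models with the same transitions and the same deterministic threshold expert. Their mean rewards and transition densities have derivatives of each order in the current hidden state, bounded uniformly in $n$ and $T$. If the hidden states are revealed to the estimator, the bound holds with $\chi(y_n)=n^{-1/2+o(1)}$.

(b) For every $T$, the minimax risk is at least $n^{-\gamma/2+o(1)}$ even when both latent overlap and Assumption 4, with $C_S=1$, are imposed.

***Main result: the minimax error and the critical horizon.*** The two theorems match.

**Theorem 6.3.** Let $n\to\infty$, $T=T_n$ and $\ell_n=\log\log n$.

(i) If $T/\ell_n\to\theta\in[0,\infty)$, then
$$\mathfrak R(n,T)=n^{-\frac{\alpha}{2(\alpha+\beta)}\exp(-g\theta/\alpha)+o(1)}.$$

(ii) If $T/\ell_n^2\to\theta<\alpha/(2g)$, then
$$\mathfrak R(n,T)=\exp\Big\{-(\log n)^{\sqrt{1-2g\theta/\alpha}+o(1)}\Big\}.$$

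(iii) If $\liminf T/\ell_n^2>\alpha/(2g)$, then $\liminf\mathfrak R(n,T)>0$.

Algorithm 1 attains (i) and (ii), uniformly over all channels satisfying Assumption 3.

The critical horizon is therefore $\frac{\alpha}{2g}(\log\log n)^2$. It does not involve $\beta$. The ill-posedness of the action proxy is paid once, whereas the cost of extrapolation is paid at every step.

Under latent overlap, Theorem 6.1(b) allows horizons up to a small multiple of $\log n$. This order cannot be improved. In the standard combination lock, $S_t\in\{0,1\}$ records whether all earlier actions were 1, behavior is uniform, and the only reward is $\pm S_TA_T$. The sign is seen with probability $2^{-T}$ per trajectory.

Closedness under the behavior law does not substitute for Assumption 4. In Theorem 6.2(a), the bridges lie in known two-dimensional spaces that are closed under the observed-data bridge operators, as required by Assumption 1(1) of Miao, Qi and Zhang (2022). See Remark A.1.

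## 7 An Example with an Arbitrary Expert

Let $S_t$ take finitely many values, and let both proxies be Gaussian, with $W_t=U_t+\sigma\xi_t$. Suppose that the environment perturbs the hidden state after the expert acts:
$$X_t=\operatorname{clip}(U_t+\sigma'\xi_t'),\qquad\sigma'>\sigma.$$
Here $\xi_t,\xi'_t$ are independent standard Gaussian vectors and clip is projection onto a fixed box. Let $(R_t,S_{t+1},U_{t+1})$ follow an arbitrary measurable kernel given $(S_t,X_t,A_t)$.

For bounded $H$, we have $\mathbb E[H(X_t)\mid U_t=u]=K^Wh(u)$, where
$$h(w)=\mathbb E\,H\big(\operatorname{clip}(w+(\sigma'^2-\sigma^2)^{1/2}\xi)\big).$$
Each clipped coordinate has a density with respect to Lebesgue measure plus two endpoint atoms. As a function of $w_i$, this density has uniformly bounded variation norm. Hence $\|h\|_v\le C\|H\|_\infty$.

It follows that Assumption 2 and the first part of Assumption 4 hold for every target policy. If Assumption 1 holds and $C_S$ is bounded, the error is at most $T^2n^{-1/4+o(1)}$ for $T\le n$, whatever rule the expert follows.

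## 8 Discussion

With severely ill-posed proxies, observed coverage can replace latent overlap without changing the fixed-horizon exponent. Long horizons require more structure. Bounded derivatives of every order are insufficient, while Assumption 4 gives polynomial sample complexity for arbitrary experts.

The results have several limits. The $o(1)$ terms decay slowly, so Theorem 6.3 describes orders of growth and should not be used for numerical sample size calculations. We have not shown that the factor $T^2$ is optimal. We have also not determined the exponent in Theorem 6.3(i) when $\beta<\alpha$. Unbounded hidden states and approximate bridges remain open.

## Appendix A: Technical Proofs

For a candidate sequence $q$, define its latent error and latent residual by
$$e_t=K^W_t(q_t-q_t^*),\qquad\zeta_t=e_t-P_te^\pi_{t+1},\qquad e_{T+1}=0.$$
The model and Assumption 2 give
$$\mathbb E[\rho_t(q)\mid Z_t,S_t,U_t,A_t]=\zeta_t(S_t,U_t,A_t),\qquad
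\mathbb E\,q_1^\pi(W_1,S_1)-\mathcal V(\pi)=\mathbb E\,e_1^\pi(S_1,U_1).\tag{3}$$

We also use two elementary expansions. Let $L=e^{\sqrt y}\to\infty$, so that $\chi(y)=e^{-L}$. For fixed $c$,
$$\chi(y-c)=\exp\{-L+(c/2+o(1))L/\log L\}.\tag{4}$$
If $k\sim xL/(\alpha\log L)$ for fixed $x>0$, Stirling's formula gives
$$C^{\pm k}(k!)^\alpha=e^{(x+o(1))L}.\tag{5}$$

### A.1 Proofs of Theorem 4.1 and Proposition 4.1

*Theorem 4.1.* Let $q$ solve (1). By (3), for almost every $s$ and every $a$, the channel $K^Z_{t,a}$ maps the signed measure $\zeta_t(s,u,a)\Pr(U_t\in du\mid S_t=s,A_t=a)$ to zero. Completeness gives $\zeta_t(S_t,U_t,A_t)=0$ almost surely.

Suppose that $e_{t+1}(S_{t+1},\cdot,\cdot)\equiv0$ almost surely, as holds for $t=T$. Then $P_te^\pi_{t+1}(S_t,U_t,A_t)=0$, so $e_t(S_t,U_t,A_t)=0$ almost surely. For almost every $s$ and every $a$, the zero set of $e_t(s,\cdot,a)$ thus has conditional probability at least $b$, and hence volume at least $b/\kappa$. By analyticity, $e_t(s,\cdot,a)\equiv0$. Backward induction and (3) finish the proof. ∎

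*Proposition 4.1.* Let $\varsigma\ge1$. By Fourier inversion, the noise density has a bounded holomorphic extension to the strip $|\operatorname{Im}z|<1/2$, and therefore so does its distribution function $F$. If $\|h\|_v<\infty$, then $K^Wh(s,u)$ is a mixture of the functions $F(y-u)$ by a finite signed measure. It is analytic, and Theorem 4.1 applies.

Let $\varsigma<\varsigma'<1$. Take a nonzero Gevrey bump $e\ge0$ supported in $(0,1/2)$ with $|\hat e(x)|+|\hat e'(x)|\le Ce^{-|x|^{\varsigma'}}$. Define $h$ by $\hat h(x)=\hat e(x)e^{|x|^\varsigma}$. Then $K^Wh=e$ and $h$ vanishes at infinity. Both $x\hat h(x)$ and its derivative are square integrable, so $(1+|w|)h'(w)\in L^2$. Thus $\|h\|_v\le\|h'\|_1<\infty$. Rescale so that $\|h\|_v\le1$.

Take independent uniform hidden states, the expert $A_t=\mathbf 1\{U_t>1/2\}$, and a target that always chooses 1. Let $R_1=\pm A_1e(U_1)$ and let later rewards be zero. Both models satisfy Assumptions 1 and 2, and all their observed rewards vanish. Their values are $\pm\int e\ne0$. ∎

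### A.2 Proof of Theorem 6.1

**Step 1: concentration.** Fix a multiplier bounded by one, and consider its products with indicators of lower orthants in at most $m$ variables. These indicators induce at most $(n+1)^m$ patterns on the sample. By symmetrization, Massart's finite class bound and McDiarmid's inequality, the supremum of $|\mathbb E_n-\mathbb E|$ over this class is at most
$$2\sqrt{2\log\{2(n+1)^m\}/n}+\sqrt{2\log(1/\delta)/n}$$
with probability at least $1-\delta$.

Apply this to the multipliers $\mathbf 1\{A_t=a\}$, $R_t\mathbf 1\{A_t=a\}$, $\pi_{t+1}(a'\mid S_{t+1})\mathbf 1\{A_t=a\}$ and $\pi_1(a'\mid S_1)$. There are at most $4T|\mathcal A|^2$ of them. Taking $\delta=1/(4nT|\mathcal A|^2)$ shows that all the suprema are at most $\varepsilon_n$ with probability at least $1-1/n$. We work on this event.

Integrate against the measures representing any $q$ that obeys the norm constraint. Each empirical moment in Algorithm 1, and also $\mathbb E_nq_1^\pi$, is then within $N\varepsilon_n$ of its expectation. Hence $q^*\in\widehat{\mathcal Q}$, $\mathcal V(\pi)\in\widehat I$, and
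$$|\widehat I|\le2\sup_{q\in\widehat{\mathcal Q}}|\mathbb E\,e_1^\pi(S_1,U_1)|+4N\varepsilon_n.\tag{6}$$

Fix $q\in\widehat{\mathcal Q}$. Its population orthant moments are at most $2N\varepsilon_n$ in absolute value. Integrating against a measure representing $\phi(z,s)$ and using (3), we obtain
$$\big|\mathbb E[\mathbf 1\{A_t=a\}(K^Z_{t,a}\phi)(S_t,U_t)\,\zeta_t(S_t,U_t,a)]\big|\le2N\varepsilon_n\|\phi\|_v.\tag{7}$$

For functions of $(s,u)$, define
$$\|e\|_{t,a}^2=\mathbb E[\mathbf 1\{A_t=a\}e(S_t,U_t)^2],\qquad [e]_t^2=\mathbb E\sup_ue(S_t,u)^2.$$
If $e=\sum_jc_j(s)u^j\in N\mathcal E$, its truncation $p=\sum_{|j|<k}c_j(s)u^j$ satisfies, by Lemma B.1(1),
$$\|e-p\|_\infty\le NC^k(k!)^{-\alpha}.\tag{8}$$

**Step 2: removing the action proxy.** Let $k_n$ be the least integer with $(k_n!)^{\alpha+\beta}\ge1/\varepsilon_n$. Then $k_n\le C\log(1/\varepsilon_n)/\log\log(1/\varepsilon_n)$. We claim that if $\zeta_t(\cdot,\cdot,a)=e-F$, with $e\in N\mathcal E$ and $F$ bounded, then
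$$\|e\|_{t,a}\le M^2\|F\|_{t,a}+NC^{k_n}\varepsilon_n^\gamma.\tag{9}$$

Take $k=k_n$ and let $p$ be the truncation of $e$. With $\phi_j$ and $\psi$ belonging to $K^Z_{t,a}$, put $\phi(z,s)=\sum_{|j|<k}c_j(s)\phi_j(z)$. Then $K^Z_{t,a}\phi=\psi p$. Since $\beta\ge\alpha$, we also have $\|\phi\|_v\le NC^k(k!)^{\beta-\alpha}$.

Write $p=(p-e)+F+\zeta_t$. Cauchy–Schwarz and (7) give
$$M^{-1}\|p\|_{t,a}^2\le\mathbb E[\mathbf 1\{A_t=a\}\psi p^2]
\le M\|p\|_{t,a}\big(\|p-e\|_\infty+\|F\|_{t,a}\big)+N^2C^k\varepsilon_n(k!)^{\beta-\alpha}.$$
Solving this quadratic inequality and applying (8) yields
$$\|e\|_{t,a}\le M^2\|F\|_{t,a}+NC^k\Big\{(k!)^{-\alpha}+\sqrt{\varepsilon_n(k!)^{\beta-\alpha}}\Big\}.$$
Since $\varepsilon_n^{-1/(\alpha+\beta)}\le k!\le k\varepsilon_n^{-1/(\alpha+\beta)}$, this proves (9). The coefficient of $\|F\|_{t,a}$ is a constant, which is why the ill-posedness of $Z_t$ does not compound.

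**Step 3: extrapolation.** For every fixed $g'>g$, all $e\in N\mathcal E$ and all $k\ge1$, we claim
$$[e]_t\le Ce^{g'k}\|e\|_{t,a}+NC^k(k!)^{-\alpha},\tag{10}$$
where $C$ may depend on $g'$.

Choose $\eta\in(0,b)$ with $G((b-\eta)/\kappa)\le g'$. For the truncation $p$, let $\sigma(s)^2=\mathbb E[\mathbf 1\{A_t=a\}p^2\mid S_t=s]$. Markov's inequality and Assumption 1 imply
$$\Pr\big(|p(s,U_t)|\le\sigma(s)/\sqrt\eta\ \big|\ S_t=s\big)\ge b-\eta.$$
The corresponding subset of $\mathcal U$ has volume at least $(b-\eta)/\kappa$. By (2), $\sup_u|p(s,u)|\le e^{g'k}\sigma(s)/\sqrt\eta$. Squaring, integrating over $s$ and using (8) proves (10).

**Step 4: part (a).** Put
$$x_t=N^{-1}\big\{\mathbb E\max_a\sup_ue_t(S_t,u,a)^2\big\}^{1/2}.$$
Jensen's inequality under the behavior law gives
$$\|P_te^\pi_{t+1}(\cdot,\cdot,a)\|_{t,a}^2\le\mathbb E\,e^\pi_{t+1}(S_{t+1},U_{t+1})^2\le N^2x_{t+1}^2.\tag{11}$$
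By Lemma B.1(2), $e_t(\cdot,\cdot,a)\in N\mathcal E$. Apply (9) with $e=e_t$ and $F=P_te_{t+1}^\pi$, then apply (10) and sum over $a$. For every $k\ge1$,
$$x_t\le Ce^{g'k}(x_{t+1}+\omega_n)+C^k(k!)^{-\alpha}.\tag{12}$$

Choose $g'>g$ and $\epsilon>0$ with $(1+\epsilon)g'<\alpha c/2$. Suppose that $\max(x_{t+1},\omega_n)\le\chi(y')=e^{-L}$, and take $k=\lceil(1+\epsilon)L/(\alpha\log L)\rceil$. For $y'\ge y_0$, with $y_0$ large, (5) bounds the last term of (12) by $e^{-L}$. Then (4) gives
$$\max(x_t,\omega_n)\le Ce^{-L+g'k}\le\chi(y'-c).$$
Starting from $x_{T+1}=0$, induction yields $x_1\le\chi(y-cT)$. Since $\varepsilon_n\le\omega_n$, (6) gives $|\widehat I|\le6N\chi(y-cT)$.

**Step 5: part (b).** Under latent overlap,
$$\mathbb E\,e_t^\pi(S_t,U_t)^2\le b^{-1}\sum_a\|e_t(\cdot,\cdot,a)\|_{t,a}^2.$$
Let $d_t=\max_a\|e_t(\cdot,\cdot,a)\|_{t,a}$. The first inequality in (11) and (9) give $d_t\le Cd_{t+1}+N\omega_n$. Thus $|\mathbb E e_1^\pi|\le Cd_1\le C^T\omega_n$, and (6) applies.

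**Step 6: part (c).** Under Assumption 4, $\zeta_t(\cdot,\cdot,a)\in4BT\mathcal E\subset N\mathcal E$. Apply (9) with $e=\zeta_t$ and $F=0$. Then apply (10) with $k=k_n$ and $g'=g+1$. This gives $[\zeta_t(\cdot,\cdot,a)]_t\le N\omega_n$. Telescoping under the target policy and changing measure only in $S_t$,
$$|\mathbb E e_1^\pi|=\Big|\sum_t\mathbb E^\pi\zeta_t(S_t,U_t,A_t)\Big|\le C_S\sum_{t,a}[\zeta_t(\cdot,\cdot,a)]_t\le CC_ST^2\omega_n.$$
Together with (6), this completes the proof. ∎

### A.3 Proof of Theorem 6.2

The observed state is constant and the target always chooses action 1. Here $\psi$ is the weight of $K^W$. It is smooth, because $\psi=K^W\phi_0\in M\mathcal E$.

**Step 1: the expert and admissible densities.** By continuity of $G$, choose $\lambda\in(b/\kappa,b)$, $\eta>0$ and $g'$ with
$$\alpha c/2<g'<G(\lambda)-\eta.$$
Put $x_0=(1-\lambda)^{1/d}$ and $E=\{u\in\mathcal U:\sum_iu_i\ge x_0\}$, so that $|E|=\lambda$. The expert plays $A_t=\mathbf 1\{U_t\in E\}$.

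Choose $b'\in(b,1/2)$ with $b'<\kappa\lambda$. For measurable $D\subset E^c$, define
$$\mu=\frac{b'}{\lambda}\mathbf 1_E+\frac{1-b'}{1-\lambda}\mathbf 1_{E^c},\qquad
\nu_D=c_0\Big(\mathbf 1_D-\frac{|D|}{\lambda}\mathbf 1_E\Big).$$
We have $0<\mu<\kappa$, $\int_E\mu\in(b,1-b)$ and $\int\nu_D=0$. Fix $c_0>0$ so small that, for all $D$ and $|\vartheta|\le M$, the function $\mu+\vartheta\nu_D$ is a density bounded by $\kappa$ that gives $E$ mass in $[b,1-b]$.

Every initial and transition density below has this form. Hence Assumption 1 holds. Each such density is constant on $E$, so given the past and $A_t=1$, the state $U_t$ is uniform on $E$.

Call a function $e$ a *signal of strength $\delta$* if $e=K^Wh$ for some $h$ with $\|h\|_v\le1$, and $\langle\nu_D,e\rangle\ge\delta$ for some $D\subset E^c$.

**Step 2: the terminal signal.** Let $k$ be the least integer with $(k!)^{\alpha+\beta}\ge\sqrt n$. Then $k=o(\log n)$. By a dimension count, there is a polynomial $p$ of degree at most $k$ with $\|p\|_\infty=1$ and
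$$\int_E\psi(u)p(u)u^j\,du=0\qquad\text{for all }|j|<k.\tag{13}$$
By Lemma B.1(4), after changing the sign of $p$ if necessary, $\int_Dp\ge C^{-k}$ for $D=E^c\cap\{p>0\}$. Set
$$e_T=C_1^{-k}(k!)^{-\alpha}\psi p,$$
where $C_1$ is a large constant. Lemma B.1(3) provides a bridge of norm at most one. By (13) with $j=0$,
$$\langle\nu_D,e_T\rangle=c_0\int_De_T\ge(CC_1)^{-k}(k!)^{-\alpha}=:\chi(y_n).$$
Thus $e_T$ is a signal of strength $\chi(y_n)=n^{-\gamma/2+o(1)}$.

**Step 3: amplification.** Let $\mathsf T_l$ be the Chebyshev polynomial of degree $l$, and put
$$\Lambda(u)=\frac{1+x_0-2\sum_iu_i}{1-x_0},\qquad p_l=e^{-\eta l}\,\mathsf T_l\circ\Lambda.$$
The map $\Lambda$ sends $E$ onto $[-1,1]$, exceeds one on $E^c$, and satisfies $\Lambda(0)=\cosh G(\lambda)$. So $|p_l|\le1$ on $E$, $p_l>0$ on $E^c$, and $\|p_l\|_\infty\le C^l$.

Choose $g''\in(g'+\eta,G(\lambda))$. On the set $\{\Lambda\ge\cosh g''\}$, which has fixed positive volume, $p_l\ge e^{(g''-\eta)l}/2$. Therefore, for all large $l$,
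$$\langle\nu_{E^c},\psi p_l\rangle\ge c_0\Big(M^{-1}\int_{E^c}p_l-M\Big)\ge e^{g'l}.\tag{14}$$

Fix $\epsilon>0$ with $(1-\epsilon)g'>\alpha c/2$. Suppose that $e_{t+1}$ has strength $\chi(y)=e^{-L}$, where $y\ge y_0$ and $y_0>c$ is large. Define
$$l=\Big\lfloor\frac{(1-\epsilon)L}{\alpha\log L}\Big\rfloor,\qquad e_t=\chi(y)\psi p_l.$$
By Lemma B.1(3) and (5), $e_t$ has a bridge of norm at most $e^{-L}C^l(l!)^\alpha\le1$. By (14) and (4), it has strength $e^{-L+g'l}\ge\chi(y-c)$.

If $y_n-c(T-1)\ge y_0$, this constructs $e_T,\dots,e_1$. Otherwise, carry out the whole construction with the least horizon $T'$ for which $y_n-c(T'-1)<y_0$. Then append steps with zero rewards and independent states of density $\mu$. These steps change neither the value nor the information in the data. In both cases $e_1$ has strength
$$\delta_1=\chi(\max\{y_n-c(T-1),y_0\}).$$
We continue to write $T$ for the last active step. Let $h_t$ and $\nu_t$ be the bridge and the perturbation that witness the strength of $e_t$.

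**Step 4: the two models.** Fix a smooth $\Phi:\mathcal U\to[0,1]$ that equals one on $E$ and vanishes where $\Lambda\ge\cosh(\eta/2)$. For $t<T$, define the transition density and the deterministic reward by
$$P_t(u'\mid u,a)=\mu(u')+a\,\vartheta_t(u)\nu_{t+1}(u'),\qquad
\vartheta_t=\frac{\Phi e_t}{\langle\nu_{t+1},e_{t+1}\rangle},\qquad
R_t=\pm a(1-\Phi(u))e_t(u).$$

The function $\vartheta_t$ equals $\Phi\psi p_l$ times a number in $(0,1]$. Where $\Lambda\le\cosh(\eta/2)$, we have $|p_l|\le e^{-\eta l/2}$. Hence $|\vartheta_t|\le M$, and the transition is admissible. On the same set, Markov's polynomial inequality bounds the derivatives of $p_l$ of order $i$ by $C_il^{2i}e^{-\eta l/2}$, which is bounded in $l$. Also $|e_t|\le1$ and $e_t\in\mathcal E$. This proves the asserted bounds on rewards and derivatives.

Write $f^W,f^Z$ for the channel densities and $\underline f^W,\underline f^Z$ for their minorants. Let $f_*=\underline f^W/\int\underline f^W$. At time $T$, action 0 gives reward zero. Action 1 gives $R_T\in\{-1,1\}$ with
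$$\mathbb E[R_T\mid U_T=u,W_T=w,A_T=1]=\pm e_T(u)\frac{f_*(w)}{f^W(w\mid u)},\tag{15}$$
where $0/0=0$. By Lemma B.1(2), this is at most $M^2\|e_T\|_\infty\le1$ in absolute value when $C_1$ is large. Integrating over $W_T$ gives $r_T(u,a)=\pm ae_T(u)$.

Let $\bar e_t=\sum_{t'>t}\langle\mu,e_{t'}\rangle$. We claim that $Q_t(u,a)=\pm\{\bar e_t+ae_t(u)\}$. This holds at $T$. If it holds at $t+1$, then $\int\nu_{t+1}=0$ gives
$$Q_t=\pm\big\{a(1-\Phi)e_t+\bar e_{t+1}+\langle\mu,e_{t+1}\rangle+a\Phi e_t\big\}=\pm\{\bar e_t+ae_t\}.$$
Thus $q_t^*=\pm\{\bar e_t+ah_t(w)\}$ is a bridge of norm at most $T-t+1$, and Assumption 2 holds.

The initial densities $\mu$ and $\mu+\nu_1$ give values that differ by at least $\delta_1$. Choose one for which the two models have values $\pm v$ with $|v|\ge\delta_1/2$.

**Step 5: indistinguishability.** Let $\mathbb P_\pm$ be the laws of one observed trajectory, and let $\mathbb P_0=(\mathbb P_++\mathbb P_-)/2$. All observed rewards before time $T$ vanish, because $A_t=1$ implies $\Phi(U_t)=1$. The two laws therefore differ only through $R_T$, on the event $A_T=1$.

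Given this event and the past, $U_T$ is uniform on $E$. By (15), $(Z_T,W_T,R_T)$ then has density
$$\tfrac12\{\bar f(z,w)\pm r f_*(w)\Delta(z)\},\qquad r\in\{-1,1\},$$
where
$$\bar f(z,w)=\frac1\lambda\int_Ef^Z(z\mid u)f^W(w\mid u)\,du\ge\underline f^Z(z)\underline f^W(w),\qquad
\Delta(z)=\frac1\lambda\int_Ee_T(u)f^Z(z\mid u)\,du.$$

Expand $f^Z$ in powers of $u$. By (13), the terms with $|j|<k$ contribute nothing to $\Delta$. Minkowski's inequality and Lemma B.1(1) give
$$\Big(\int\Delta^2/\underline f^Z\Big)^{1/2}\le\|e_T\|_\infty C^k(k!)^{-\beta}.$$
Since $\int f_*^2/\underline f^W\le M^2$, the chi-square divergence satisfies
$$D_{\chi^2}(\mathbb P_\pm\|\mathbb P_0)\le\iint\frac{f_*^2\Delta^2}{\bar f}\le(C/C_1)^{2k}(k!)^{-2(\alpha+\beta)}\le\frac1{8n}$$
for large $C_1$. Hence $\mathrm{TV}(\mathbb P_+^n,\mathbb P_-^n)\le\sqrt{e^{1/8}-1}<1/2$. Le Cam's two-point bound shows that every estimator has risk at least $|v|/2\ge\delta_1/4$ in one of the models.

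If the hidden states are revealed, choose instead the least $k$ with $(k!)^\alpha\ge\sqrt n$. By (15), the divergence is at most $M^4\|e_T\|_\infty^2\le1/(8n)$, and the terminal strength is $n^{-1/2+o(1)}$. The other steps are unchanged. This proves (a).

**Step 6: part (b).** Use one active step. Choose $k$ and $p$ as in Step 2, with $\mathcal U$ replacing $E$ in (13). Use the reward (15) with signal $e=C_1^{-k}(k!)^{-\alpha}\psi p$. Take the initial density and behavior policy
$$\mu'=1+c_1\psi p,\qquad\tilde\pi^b_1(1\mid u)=\frac1{2\mu'(u)}.$$
For a small constant $c_1>0$, Assumption 1 and latent overlap hold. Given $A_1=1$, the hidden state is uniform on $\mathcal U$, so Step 5 applies. By Lemma B.1(4), the two values are $\pm v$ with
$$v=c_1C_1^{-k}(k!)^{-\alpha}\int\psi^2p^2\ge C^{-k}(k!)^{-\alpha}=n^{-\gamma/2+o(1)}.$$
Append steps with independent uniform states, uniform actions and zero rewards. Assumption 4 then holds with $C_S=1$. ∎

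**Remark A.1.** In the models of part (a), for $t<T$, we have $R_t=0$ almost surely and
$$\mathbb E[h_{t+1}(W_{t+1})\mid Z_t,A_t]=\mathbb E[\langle\mu,e_{t+1}\rangle+A_th_t(W_t)\mid Z_t,A_t].$$
Hence the spaces $\operatorname{span}\{1,ah_t(w)\}$ contain the bridges and are closed under solving (1).

### A.4 Proof of Theorem 6.3

The failure event in Theorem 6.1 contributes at most $2T/n$ to the risk of $\widehat{\mathcal V}(\pi)$. When $T=O(\ell_n^2)$, we have $\omega_n=n^{-\gamma/2+o(1)}$. Both bounds therefore start from a value $y$ with
$$e^{\sqrt y}=(\gamma/2+o(1))\log n,\qquad y=(1+o(1))\ell_n^2.$$

If $T/\ell_n\to\theta$, then $\sqrt{y-cT}=\sqrt y-c\theta/2+o(1)$. Hence
$$\chi(y-cT)=n^{-(\gamma/2)e^{-c\theta/2}+o(1)}.$$
If $T/\ell_n^2\to\theta$ and $c\theta<1$, then
$$\log\{1/\chi(y-cT)\}=(\log n)^{\sqrt{1-c\theta}+o(1)}.$$
Neither expression changes on replacing $T$ by $T-1$, multiplying $\chi$ by $CT$ or $1/4$, or adding $2T/n$. Letting $c\downarrow2g/\alpha$ in Theorem 6.1(a) and $c\uparrow2g/\alpha$ in Theorem 6.2(a) proves (i) and (ii).

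In case (iii), choose $c<2g/\alpha$ with $c\liminf T/\ell_n^2>1$. Theorem 6.2(a) then gives $\mathfrak R(n,T)\ge\chi(y_0)/4$ for all large $n$. ∎

## Appendix B: Auxiliary Lemmas

**Lemma B.1.** Let $k\ge1$ and let $p$ be a polynomial of degree at most $k$.

1. $\sum_{|j|\ge k}M^{|j|+1}(|j|!)^{-\alpha}\le C^k(k!)^{-\alpha}$.
2. If $K$ is $\alpha$-smoothing, then $Kh\in\|h\|_v\mathcal E$ and $\int\underline f\ge M^{-2}$.
3. If $K$ is $\alpha$-invertible, then $\psi p=Kh$ for some $h$ with $\|h\|_v\le C^k(k!)^\alpha\|p\|_\infty$.
4. If $|D|>0$, then $\|p\|_\infty\le C^k\int_D|p|$, where $C$ depends only on $|D|$ and $d$.

*Proof.* (1) There are at most $(i+1)^d$ indices with $|j|=i$, and $i!\ge k!(i-k)!$ for $i\ge k$. The sum is at most $C^k(k!)^{-\alpha}\sum_{l\ge0}C^l(l!)^{-\alpha}$, and this series converges.

(2) Since $\int\underline f\le1$, Cauchy–Schwarz gives $\int|f_j|\le M^{|j|+1}(|j|!)^{-\alpha}$. If $\varpi$ represents $h(x,s)$, the coefficient of $u^j$ in $Kh$ is
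$$c_j(s)=\int\mathbf 1\{s\le y'\}\Big(\int_{x\le y}f_j\Big)\varpi(dy,dy').$$
Thus $\|c_j\|_v\le\|h\|_v\int|f_j|$. Also $f_0=f(\cdot\mid0)$, so $1=\int f_0\le M(\int\underline f)^{1/2}$.

(3) Expand $p$ in tensor Chebyshev polynomials on the cube $[0,1/d]^d\subset\mathcal U$. There are at most $(k+1)^d$ terms, each with coefficient at most $2^d\|p\|_\infty$ in absolute value. The monomial coefficients of each basis polynomial have absolute sum at most $C^k$. Hence $p=\sum_ja_ju^j$ with $\sum_j|a_j|\le C^k\|p\|_\infty$. Take $h=\sum_ja_j\phi_j$.

(4) On at least half of $D$, we have $|p|\le2|D|^{-1}\int_D|p|$. Apply (2). ∎

**Proof of Lemma 6.1.** *Gaussian smoothing.* Let $\mathfrak n$ be the density of $\mathcal N(0,\sigma^2I_d)$, let $\mathrm{He}_j$ be the tensor Hermite polynomials, and let $j!=\prod_ij_i!$. The Hermite generating function gives
$$f_j(x)=\frac{\mathfrak n(x)\,\mathrm{He}_j(x/\sigma)}{\sigma^{|j|}j!}.$$
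Since $\|u\|_2\le1$, we may take $\underline f(x)=\mathfrak n(x)\exp\{-(\|x\|_2+1/2)/\sigma^2\}$. For standard Gaussian $\xi$, hypercontractivity gives $\mathbb E\,\mathrm{He}_j(\xi)^4\le9^{|j|}(j!)^2$. By Cauchy–Schwarz,
$$\int f_j^2/\underline f\le C(3/\sigma^2)^{|j|}/j!\le C(3d/\sigma^2)^{|j|}/|j|!.$$

*Gaussian invertibility.* By scaling and taking tensor products, it suffices to treat $d=\sigma=1$. For complex $\tau$, put
$$F_\tau(x)=\sqrt2\exp(-x^2/2+2\tau x-\tau^2).$$
A Gaussian integral gives $KF_\tau(u)=e^{-u^2/4}e^{\tau u}$. Thus $\phi_j=\partial_\tau^jF_\tau|_{\tau=0}$ satisfies $K\phi_j=e^{-u^2/4}u^j$. We have $\|F_\tau'\|_1\le Ce^{C|\tau|^2}$. Cauchy's formula on the circle $|\tau|=\sqrt{\max(j,1)}$ then yields $\|\phi_j\|_v\le\|\phi_j'\|_1\le C^{j+1}\sqrt{j!}$.

*Arbitrary order.* Draw $J\in\mathbb N^d$ with $\Pr(J=j)=2^{-|j|-d}$. Given $J=j$ and $u$, draw a sign $Y$ with mean $u^j(|j|!)^{-\alpha}/2$. Let the channel output an integer that encodes $(J,Y)$. It is $\alpha$-smoothing with $\underline f(j,y)=2^{-|j|-d-2}$. It is $\alpha$-invertible with $\psi=1$ and
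$$\phi_j=2^{|j|+d+1}(|j|!)^\alpha\,Y\,\mathbf 1\{J=j\},$$
which extends to a step function whose variation norm is at most four times its height. ∎
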